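\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\DB}{\mathfrak D}
\newcommand{\LK}{\mathcal L_{\K}}
\newcommand{\mCA}{\mathrm{m}\mathsf{CA}_{\K}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\nsupp}{\overline{\mathrm{Supp}}}

\title{Rewriting Consistent Answers on Annotated Data\\ by Variable Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a database is annotated with values from a naturally ordered positive semiring, the consistent answer to a query is the least value of the query on a repair. For self-join-free conjunctive queries with one key per relation, Kolaitis, Pardal, Virtema, and Wijsen proved that this value is definable in their logic $\LK$ exactly when the attack graph of the query is acyclic. We give a simpler proof of this theorem. The rewriting is obtained by summing out, one atom at a time, the variables that the atom attacks. The intermediate results factorize, and the factorization lets us choose an optimal repair greedily. The proof needs no exchange argument between repairs and no theory of superfrugal repairs. Both directions are proved in full; the only external result used is Hanf's locality theorem, for inexpressibility.
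\end{abstract}

\section{Introduction and summary of results}

A database that violates its key constraints can be repaired in many ways, and consistent query answering~\cite{ABC} asks what a query is guaranteed to return on all of them. For self-join-free conjunctive queries with one key per relation, Koutris and Wijsen~\cite{KW} proved that this guarantee is first-order definable precisely when the \emph{attack graph} of the query, a notion that originates in~\cite{W10}, is acyclic.

Kolaitis, Pardal, Virtema, and Wijsen~\cite{KPVW} carried this result over to databases annotated, as in~\cite{GKT}, with elements of a semiring $\K$. They assume that $\K$ is naturally ordered and positive, and they define the consistent answer $\mCA(q,\DB)$ as the least value of $q$ on a repair of $\DB$. Their main theorem says that, for the same class of queries, acyclicity characterizes definability of $\mCA(q)$ in a logic $\LK$ with sums, products, and minima.

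The hard direction is the construction of a rewriting. In~\cite{KPVW}, it is an induction on queries that removes an unattacked atom, and it rests on a lemma saying that the minimum over repairs commutes with the sum over an unattacked variable. The proof of that lemma imports superfrugal repairs and $\forall$embeddings from Amezian El Khalfioui and Wijsen~\cite[Lemma~4.5]{AW}. It then runs a second induction, in which facts of a repair are exchanged and embeddings are spliced together. One must also check that acyclicity passes to the smaller queries, and treat separately the databases on which the answer is zero.

The proof given here keeps the query and its attack graph fixed. It makes two passes over a topological order of the atoms.
\begin{itemize}
\item \emph{Backwards}, we multiply by the current atom $R$, sum out the remaining variables that $R$ attacks, and minimize over one block of $R$. This gives an explicit $\LK$-formula, the same for every $\K$. By monotonicity, its value is a lower bound for the value of $q$ on every repair.
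\item \emph{Forwards}, we repair the relations one at a time so that this bound is attained. The quantity minimized at $R$ is a product of two factors. One does not involve the repair of $R$. The other involves only variables that the key of $R$ determines through the other atoms. So each block has a single tuple that is optimal for all the terms that matter.
\end{itemize}
All the combinatorics is in one elementary lemma about a pair of atoms (Lemma~\ref{lem:pair}). The intermediate results of~\cite{KPVW,AW} listed above are neither used nor reproved, and the answer zero is not a special case. The Boolean theorem of~\cite{KW} is a consequence of the argument rather than an input to it.

Several ingredients are borrowed. Earlier proofs~\cite{KW,KPVW} also exploit the two basic properties of the closure of a key: the key determines it, and it separates the attacked variables from the rest. Proving a lower bound and then attaining it is how the two-atom path query is handled in~\cite{KPVW}. The appendix of that paper also traverses a topological order backwards, but it selects tuples on the way, whereas we postpone every selection to the forward pass. Merging the factors that mention an eliminated variable is the standard step of variable elimination~\cite{Dechter,FAQ}. For Boolean consistent answers, bottom-up methods have been developed for queries with a pair-pruning join tree~\cite{LinCQA} and for unary keys~\cite{Hannula}, and a fixpoint algorithm is analysed through minimal repairs in~\cite{FPSS}. To our knowledge, the new elements are the order of elimination and the invariant in Lemma~\ref{lem:factor}, and the proof in~\cite{KPVW} is the only earlier proof of the semiring theorem.

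For the other direction, \cite{KPVW} appeals to~\cite{KW}. We include a short proof to keep the paper self-contained, and we claim no new idea for it. The passage to a cycle of length two and the encoding by pairs come from~\cite{KW}, and the use of Hanf locality in this setting goes back to~\cite{W10}.

\section{Preliminaries}

We work in the framework of~\cite{KPVW}.

\paragraph{Semirings.}
Let $\K=(K,+,\times,0,1)$ be a commutative semiring with $0\neq1$, and write $a\le b$ if $a+c=b$ for some $c$. The semiring is \emph{naturally ordered} if $\le$ is a total order. In that case $0$ is the least element and both operations are monotone; in particular, multiplication distributes over finite non-empty minima. The semiring is \emph{positive} if sums and products of non-zero elements are non-zero. We often write products by juxtaposition.

\paragraph{$\K$-databases and repairs.}
A \emph{$\K$-relation} maps the tuples of some arity over a countably infinite set of values to $K$, and its \emph{support}, the set of tuples not mapped to $0$, is finite. A \emph{$\K$-database} $\DB$ has a $\K$-relation $R^{\DB}$ for each relation symbol $R$. Its \emph{active domain} $D$ consists of the values in the supports and is assumed to be non-empty. An \emph{assignment} maps variables to $D$.

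Each relation symbol has one key, which occupies its leftmost positions. A \emph{block} of a $\K$-relation is the non-empty set of all tuples of its support with a given key value. A \emph{repair} of the relation keeps exactly one tuple of each block, with its annotation, and maps all other tuples to $0$. A repair of $\DB$ consists of a repair of each relation. These are exactly the maximal sub-databases of $\DB$ whose supports satisfy the keys.

\paragraph{Conjunctive queries and consistent answers.}
A \emph{self-join-free conjunctive query} has the form
\[
q=\exists\vec x\,\bigl(R_1(\vec y_1;\vec z_1)\land\dots\land R_n(\vec y_n;\vec z_n)\bigr),
\]
where the symbols $R_i$ are distinct, the semicolon ends the key, and each variable of $\vec x$ occurs in an atom. Variables may be repeated within an atom. We name atoms by their relation symbols. We write $\var(R_i)$ for the set of variables of $R_i$, $\key(R_i)$ for the set of those in $\vec y_i$, and $F$ for the set of free variables of $q$.

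We calculate pointwise with functions from assignments to $K$. For a $\K$-relation $\rho$, let $R_i[\rho]$ be the function $\theta\mapsto\rho(\theta(\vec y_i),\theta(\vec z_i))$. For a finite set $Z$ of variables, let $(\sum_Z f)(\theta)$ be the sum of $f(\theta')$ over all $\theta'$ that agree with $\theta$ outside $Z$. The \emph{consistent answer} to $q$ on $\DB$ under an assignment $\alpha$ is
\[
\mCA(q,\DB,\alpha)=\min_{\rho_1,\dots,\rho_n}\Bigl(\sum_{\var(\vec x)}\ \prod_{j=1}^n R_j[\rho_j]\Bigr)(\alpha),
\]
where $\rho_j$ ranges over the repairs of $R_j^{\DB}$. The quantity minimized is the value of $q$ on the repair $(\rho_1,\dots,\rho_n)$. Summing over $D$, rather than over the active domain of that repair, adds only zero terms.

\paragraph{The logic $\LK$.}
Formulas are built from relational atoms and equalities by means of $\land$, $\lor$, $\exists$, $\nabla$, and $\nsupp$. An atom evaluates to its annotation, and an equality to $1$ or $0$ according to its truth. The connectives $\land$ and $\lor$ denote $\times$ and $+$. The quantifiers $\exists v$ and $\nabla v$ take the sum and the minimum over all values of $v$ in $D$. The value of $\nsupp(\varphi)$ is $1$ if that of $\varphi$ is $0$, and it is $0$ otherwise. We write $\top$ for $\nabla v\,(v=v)$, which has value $1$. An equality of tuples stands for the conjunction of the componentwise equalities, or for $\top$ if the tuples are empty.

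We call $\mCA(q)$ \emph{$\LK$-rewritable} if some $\LK$-formula $\varphi$ satisfies $\varphi(\DB,\alpha)=\mCA(q,\DB,\alpha)$ for all $\DB$ and $\alpha$.

\section{Consistent answers and variable elimination}

\subsection{Rewriting of a triangle query}

Consider $q=\exists x\exists y\exists z\,(R(x;y)\land S(x;z)\land T(y,z))$, where both positions of $T$ belong to its key. Its consistent answer is
\[
\sum_{a\in D}\ \min_{b:\,R^{\DB}(a,b)\ne0}\Bigl(R^{\DB}(a,b)\times\min_{c:\,S^{\DB}(a,c)\ne0}\bigl(S^{\DB}(a,c)\times T^{\DB}(b,c)\bigr)\Bigr),
\]
where an empty minimum is $0$. By monotonicity, no repair gives less. It is less obvious that some repair gives this value: the best $c$ depends on $b$, while a repair must keep a single $c$ for each $a$. However, once $R$ has been repaired according to the outer minimum, each $a$ is left with at most one $b$, and we can keep the best $c$ for that $b$. The general proof follows this pattern.

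\subsection{Attack graphs and the main theorem}

A set $X$ of variables is \emph{closed under} an atom $T$ if $\key(T)\subseteq X$ implies $\var(T)\subseteq X$.

\begin{definition}\label{def:attack}
For an atom $R$ of $q$, let $R^+$ be the least set that contains $\key(R)\cup F$ and is closed under all atoms other than $R$. A \emph{witness for $R$} is a sequence of variables outside $R^+$ that starts in $\var(R)$ and in which any two consecutive variables occur together in an atom. Let $A_R$ be the set of variables that lie on such witnesses; these are the variables \emph{attacked} by $R$. The atom $R$ \emph{attacks} an atom $S\neq R$ if $A_R$ meets $\key(S)$. This relation on the atoms is the \emph{attack graph} of $q$.
\end{definition}

\begin{theorem}[\cite{KPVW}]\label{thm:main}
Let $\K$ be a naturally ordered positive semiring, and let $q$ be a self-join-free conjunctive query with one key per relation. Then $\mCA(q)$ is $\LK$-rewritable if and only if the attack graph of $q$ is acyclic.
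\end{theorem}

\begin{remark}
Putting $F$ into $R^+$ treats free variables as constants. This is the convention of~\cite{KW,AW}, to whose definition that of~\cite{KPVW} is stated to be equivalent. The closure displayed in~\cite{KPVW} does not mention $F$, which makes no difference for closed queries. For open queries, omitting $F$ can only add attacks, so our rewriting covers that reading too. The converse needs the convention: the query $\exists x\exists y\,(T(u;x)\land R(x;y)\land S(y;x))$ has an acyclic attack graph, and hence a rewriting, but it would acquire a cycle if $u$ were left out of $S^+$.
\end{remark}

Put $H_R=R^+\cup A_R$, so that $\var(R)\subseteq H_R$. Call a set $X$ of variables \emph{coherent} if
\[
\text{for every atom $R$,}\qquad X\cap A_R=\emptyset\quad\text{or}\quad X\subseteq H_R.
\]
By the definition of a witness, $\var(T)$ is coherent for every atom $T$. It follows that
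\begin{equation}\label{eq:key}
\text{if $T\ne R$ and $\key(T)\cap A_R=\emptyset$, then $\var(T)\cap A_R=\emptyset$.}
\end{equation}
Indeed, if $\var(T)$ met $A_R$, then coherence would give $\key(T)\subseteq H_R\setminus A_R=R^+$, and hence $\var(T)\subseteq R^+$, a contradiction.

\begin{lemma}\label{lem:pair}
Let $R$ and $S$ be distinct atoms of $q$.
\begin{enumerate}
\item[(a)] If $\key(S)\subseteq H_R$, then $S^+\subseteq H_R$.
\item[(b)] If $R$ does not attack $S$ and $\key(R)\not\subseteq S^+$, then $S^+\cap A_R=\emptyset$.
\item[(c)] If $\key(S)\not\subseteq H_R$ and $\key(R)\subseteq S^+$, then $A_S\cap H_R=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $H_R$ contains $\key(S)\cup F$ and is closed under $R$. It is also closed under every $T\neq R$: if $\key(T)\subseteq H_R$, then either $\key(T)\subseteq R^+$ and so $\var(T)\subseteq R^+$, or $\key(T)$ meets $A_R$ and coherence applies.

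(b) The set $S^+\setminus A_R$ contains $\key(S)\cup F$. It is closed under $R$ vacuously, and under every $T\ne R,S$ by~\eqref{eq:key}. Hence it is all of $S^+$.

(c) The set $R^+\cap S^+$ contains $\key(R)\cup F$. It is closed under $S$ vacuously, and under every $T\ne R,S$. Hence $R^+\subseteq S^+$, so every witness for $S$ avoids $R^+$. If such a witness met $A_R$, it would therefore lie entirely in $A_R$. Then $\var(S)$ would meet $A_R$, and coherence would give $\key(S)\subseteq H_R$, contrary to the hypothesis.
\end{proof}

\subsection{Cycles in the attack graph and non-rewritability}

We first dispose of the ``only if'' direction. We use Hanf's theorem in the following form \cite{FSV}, \cite[Chapter~4]{Libkin}. For each first-order sentence $\psi$ there is a number $d$ such that two finite structures agree on $\psi$ whenever some bijection between them preserves the isomorphism type of the radius-$d$ neighbourhood of every element.

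\begin{proposition}\label{prop:cycle}
Let $\K$ and $q$ be as in Theorem~\ref{thm:main}. If the attack graph of $q$ has a cycle, then $\mCA(q)$ is not $\LK$-rewritable.
\end{proposition}

\begin{proof}
\emph{Two atoms attack each other.}
Let $R\to S\to T$ be consecutive edges of a shortest cycle, and suppose that $S$ does not attack $R$. Then $T\ne R$. Since $\key(S)\not\subseteq R^+$, Lemma~\ref{lem:pair}(b), with $R$ and $S$ exchanged, gives $R^+\cap A_S=\emptyset$. So every witness for $S$ avoids $R^+$ and starts in $\var(S)\setminus R^+\subseteq A_R$. Thus $A_S\subseteq A_R$, and $R$ attacks $T$, which yields a shorter cycle. Hence $R$ and $S$ attack each other.

\emph{Encoding a graph.}
Let $G$ be a finite bipartite graph, with edges directed from left to right and with exactly one isolated vertex $*$. For an edge $e=(a,b)$ and a variable $v$ of $q$, let $\theta_e(v)$ be the pair $(a,b)$, with $a$ replaced by $*$ if $v\in S^+$, and with $b$ replaced by $*$ if $v\in R^+$. Let $\DB_G$ consist of the images of all atoms under all $\theta_e$, annotated with $1$. Let $\alpha$ send $F$ to $(*,*)$, as every $\theta_e$ does.

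For $e\ne e'$, the set of variables on which $\theta_e$ and $\theta_{e'}$ agree is $R^+$ if the edges share their left end, $S^+$ if they share their right end, and $R^+\cap S^+$ otherwise. These three sets are closed under every $T\ne R,S$, so the blocks of such a $T$ are singletons. Since $R$ and $S$ attack each other, only the first set contains $\key(R)$, and none contains $\var(R)$. So the tuples of $R$ correspond to the edges, and its blocks to the left vertices. The same holds for $S$ and the right vertices. A repair is thus a choice of one incident edge by each vertex other than $*$.

Under $\alpha$, the query is non-zero on a repair exactly when some edge is chosen twice. Indeed, if $e$ is chosen twice, then $\theta_e$ maps all atoms into the repair. Conversely, let $\theta$ map all atoms into the repair, and for each atom $T$ take an edge $e_T$ such that $\theta$ agrees with $\theta_{e_T}$ on $\var(T)$. If $T$ and $T'$ share a variable outside $R^+$, then $e_T$ and $e_{T'}$ have the same right end. Following a witness from $R$ to $S$, we see that $e_R$ and $e_S$ have the same right end. By symmetry they have the same left end, so $e_R=e_S$ is chosen twice.

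\emph{Locality.}
By positivity and induction, an $\LK$-formula is non-zero exactly when it holds in the support of the database, with $\nabla$ read as $\forall$ and $\nsupp$ as $\neg$. The support of $\DB_G$, its active domain, and the pair $(*,*)$ are first-order definable in $G$, uniformly in $G$. A rewriting would therefore give a first-order sentence $\psi$ expressing that the non-isolated vertices of $G$ can choose pairwise distinct incident edges. Let $d$ be as in Hanf's theorem.

Take four paths with $d+1$ edges, each starting at a left vertex, and attach a $4$-cycle at the far end of two of them. Glue the four pieces in pairs at their starting vertices, and add $*$. In $G_1$, each piece with a cycle is glued to a plain path; in $G_2$, the two plain paths are glued together. All four pieces look alike within distance $d$ of their starting vertices, so $G_1$ and $G_2$ agree on $\psi$. But distinct choices exist in $G_1$: follow each path towards its cycle, and then go around the cycle. They do not exist in $G_2$, which has a path component with more vertices than edges. This is a contradiction.
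\end{proof}

\subsection{Acyclicity and the construction of the rewriting}\label{sec:acyclic}

Assume now that the attack graph is acyclic, and number the atoms so that $R_i$ attacks $R_j$ only if $i<j$. Put
\[
E_i=\bigcup_{j>i}A_{R_j}\quad(0\le i\le n),\qquad
Z_i=A_{R_i}\setminus E_i\quad(1\le i\le n),\qquad
Z_0=\var(\vec x)\setminus E_0 .
\]
Here $Z_i$ is the set of variables eliminated at $R_i$, and $E_i$ is the set of those already eliminated when the backward pass reaches $R_i$. We have $E_{i-1}=E_i\cup Z_i$, and the sets $Z_0,\dots,Z_n$ partition the bound variables. By~\eqref{eq:key}, the numbering, and the inclusion $\key(R_i)\subseteq R_i^+$,
\begin{equation}\label{eq:order}
\var(R_j)\cap E_i=\emptyset\ \text{ for } j\le i,\qquad\text{and}\qquad \key(R_i)\cap E_{i-1}=\emptyset .
\end{equation}

Fix a $\K$-database $\DB$. Define functions $\Phi_n,\dots,\Phi_0$ on assignments by
\begin{equation}\label{eq:phi}
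\Phi_n=1,\qquad \Phi_{i-1}=\min_\rho\ \sum_{Z_i}R_i[\rho]\,\Phi_i ,
\end{equation}
where $\rho$ ranges over the repairs of $R_i^{\DB}$. The minimum is pointwise, so different assignments may use different repairs. For any repairs $\rho_j$ of the relations $R_j^{\DB}$, we have
\begin{equation}\label{eq:lower}
\Phi_i\ \le\ \sum_{E_i}\ \prod_{j>i}R_j[\rho_j].
\end{equation}
This follows by downward induction: take $\rho=\rho_i$ in~\eqref{eq:phi}, and use~\eqref{eq:order} to move $R_i[\rho_i]$ inside the sum over $E_i$.

Since $Z_i$ misses $\key(R_i)$, the minimum in~\eqref{eq:phi} at a given assignment concerns at most one block. This makes it expressible in $\LK$. With a tuple $\vec w_i$ of distinct fresh variables of the same length as $\vec z_i$, put $\varphi_n=\top$ and
\[
\varphi_{i-1}=\nabla\vec w_i\ \exists Z_i\,\Bigl(\bigl(\vec z_i=\vec w_i\ \lor\ \nsupp(R_i(\vec y_i;\vec w_i))\bigr)\land R_i(\vec y_i;\vec z_i)\land\varphi_i\Bigr).
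\]

\begin{lemma}\label{lem:define}
For $0\le i\le n$ and every assignment $\theta$, we have $\varphi_i(\DB,\theta)=\Phi_i(\theta)$.
\end{lemma}

\begin{proof}
The case $i=n$ is clear; we pass from $i$ to $i-1$. The quantifiers $\nabla\vec w_i\,\exists Z_i$ do not change the value $\vec a=\theta(\vec y_i)$. Fix a value $\vec b$ for $\vec w_i$, and consider the product of the first two conjuncts. If $R_i^{\DB}(\vec a,\vec b)\ne0$, this product equals $R_i[\rho]$ for any repair $\rho$ that keeps $(\vec a,\vec b)$. Otherwise it equals $R_i[R_i^{\DB}]$, which is at least $R_i[\rho]$ for every $\rho$. So if there is a block with key $\vec a$, the minimum over $\vec b$ equals the minimum in~\eqref{eq:phi}. If there is none, both are $0$.
\end{proof}

It remains to show that a single repair attains all the minima that matter. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:factor}
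For $1\le i\le n$, there are a set $Y\subseteq R_i^+\setminus E_{i-1}$, a function $h$, and functions $g_\rho$ such that
\[
\sum_{Z_i}R_i[\rho]\,\Phi_i=h\,g_\rho\qquad\text{for every repair $\rho$ of $R_i^{\DB}$,}
\]
where $g_\rho(\theta)$ depends only on the restriction of $\theta$ to $Y$ and on the tuple with key $\theta(\vec y_i)$, if any, that $\rho$ keeps.
\end{lemma}

\begin{proof}
We proceed downwards from $i=n$ and maintain the following invariant:
\begin{quote}
$\Phi_i$ is a product of functions, each of which depends only on a coherent set of variables disjoint from $E_i$, called its \emph{scope}.
\end{quote}
For $i=n$, take the empty product. Assume the invariant for $i\geq 1$, and write $S=R_i$. Let $g$ be the product of the factors whose scopes $X_1,\dots,X_k$ meet $A_S$, and let $h$ be the product of the others. Put
\[
g_\rho=\sum_{Z_i}S[\rho]\,g,\qquad Y=\bigl(\var(S)\cup X_1\cup\dots\cup X_k\bigr)\setminus Z_i .
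\]
Since $Z_i\subseteq A_S$, the function $h$ does not depend on $Z_i$, and the required identity holds. Since $Z_i$ misses $\key(S)$, the function $g_\rho$ has the stated dependence. By coherence and~\eqref{eq:order}, the sets $\var(S),X_1,\dots,X_k$ lie in $H_S\setminus E_i$. Hence $Y\subseteq H_S\setminus E_{i-1}=S^+\setminus E_{i-1}$. This proves the lemma for $i$.

Now $\Phi_{i-1}=h\,\min_\rho g_\rho$. The scopes in $h$ miss $A_S\cup E_i=E_{i-1}$, and the new factor $\min_\rho g_\rho$ depends only on $Y$. To restore the invariant, it thus suffices to show that $Y$ is coherent. We know that $Y\subseteq H_S$, so let $R\neq S$ be an atom.
\begin{itemize}
\item If $\key(S)\subseteq H_R$, then $Y\subseteq S^+\subseteq H_R$ by Lemma~\ref{lem:pair}(a).
\end{itemize}
Otherwise, the coherent set $\var(S)$ misses $A_R$, and two cases remain.
\begin{itemize}
\item If $\key(R)\not\subseteq S^+$, then $Y\subseteq S^+$ misses $A_R$ by Lemma~\ref{lem:pair}(b).
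\item If $\key(R)\subseteq S^+$, then $A_S$ misses $H_R$ by Lemma~\ref{lem:pair}(c). Each $X_t$ meets $A_S$, so it is not contained in $H_R$; being coherent, it misses $A_R$. Hence $Y$ misses $A_R$.\qedhere
\end{itemize}
\end{proof}

Fix an assignment $\alpha$. From here on, we consider only assignments that agree with $\alpha$ on $F$. None of our sums changes these variables.

\begin{lemma}\label{lem:greedy}
Let $1\le i\le n$, let $\rho_j$ be a repair of $R_j^{\DB}$ for each $j<i$, and put $P=\prod_{j<i}R_j[\rho_j]$. There is a repair $\rho_i$ of $R_i^{\DB}$ such that
\[
P\,\Phi_{i-1}=\sum_{Z_i}P\,R_i[\rho_i]\,\Phi_i .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:order}, $P$ does not depend on $Z_i$. In the notation of Lemma~\ref{lem:factor}, we therefore need
\begin{equation}\label{eq:goal}
\min_\rho\,P\,h\,g_\rho=P\,h\,g_{\rho_i}.
\end{equation}
Call $\theta$ \emph{live} if $(P\,h\,g_\rho)(\theta)\ne0$ for some $\rho$. At all other assignments, both sides of~\eqref{eq:goal} vanish, whatever $\rho_i$ is.

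We claim that two live assignments that agree on $\key(R_i)$ also agree on $Y$. To see this, fix arbitrary repairs $\rho_j$ for $j>i$. If $\theta$ is live, then~\eqref{eq:lower} and~\eqref{eq:order} give, for some $\rho$,
\[
0\ \ne\ (P\,h\,g_\rho)(\theta)\ \le\ \Bigl(\sum_{E_{i-1}}R_i[\rho]\prod_{j\ne i}R_j[\rho_j]\Bigr)(\theta).
\]
Some summand is non-zero. So there is an assignment $\theta'$ that agrees with $\theta$ outside $E_{i-1}$ and maps each $R_j$ with $j\ne i$ into the support of $\rho_j$. Let $\eta$ be a live assignment that agrees with $\theta$ on $\key(R_i)$, and obtain $\eta'$ in the same way. The set of variables on which $\theta'$ and $\eta'$ agree contains $\key(R_i)\cup F$, by~\eqref{eq:order}. It is closed under each $R_j$ with $j\ne i$, because $\rho_j$ satisfies its key. Hence it contains $R_i^+$. Since $Y\subseteq R_i^+\setminus E_{i-1}$, the claim follows.

Now define $\rho_i$ block by block. If the key of the block is $\theta(\vec y_i)$ for some live $\theta$, keep a tuple that minimizes $g_\rho(\theta)$. By the claim, this tuple is optimal for every live assignment with that key value. In the other blocks, keep any tuple. Then~\eqref{eq:goal} holds everywhere.
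\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:cycle} gives one direction. For the other, let the attack graph be acyclic. We show that the formula $\exists Z_0\,\varphi_0$, which depends only on $q$, is a rewriting. By Lemma~\ref{lem:define}, its value on $\DB$ and $\alpha$ is $(\sum_{Z_0}\Phi_0)(\alpha)$. By~\eqref{eq:lower} with $i=0$, this is at most the value of $q$ on any repair. Choosing $\rho_1,\dots,\rho_n$ in turn by Lemma~\ref{lem:greedy}, we obtain
\[
\sum_{Z_0}\Phi_0=\sum_{Z_0\cup Z_1}R_1[\rho_1]\,\Phi_1=\dots=\sum_{\var(\vec x)}\ \prod_{j=1}^nR_j[\rho_j].
\]
At $\alpha$, the right-hand side is the value of $q$ on the repair $(\rho_1,\dots,\rho_n)$. So the lower bound is attained, and it equals $\mCA(q,\DB,\alpha)$.
\end{proof}

\begin{remark}
The proof shows that positivity can be dropped from Theorem~\ref{thm:main}. Section~\ref{sec:acyclic} uses only the natural order. In Proposition~\ref{prop:cycle}, all values lie in the subsemiring $\{0,1,1+1,\dots\}$, which is positive whenever $\K$ is naturally ordered: the non-empty sums of $1$'s are at least $1$, hence non-zero, and they are closed under both operations.
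\end{remark}

\section{Directions for future research}

Lemma~\ref{lem:pair} holds for every attack graph, and acyclicity enters the construction only through~\eqref{eq:order}. It is asked in~\cite{KPVW} whether polynomial-time computability extends from the Boolean semiring to other semirings when the attack graph has only weak cycles, in the sense of~\cite{KW}. One possible approach is to eliminate a whole strongly connected component in a single step. We do not know whether the resulting local minimization problems are tractable.

\end{document}
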